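# Goal scoring without order invariance: sharp bounds for the minimal coherent loss

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Sim and Xu showed that their minimal coherent loss is the tightest quasi-convex upper bound on the fraction of missed goals, among bounds that satisfy a list of axioms. The essential axiom is order invariance, and recent convex approximations gain their strength by violating it. We compare the minimal coherent loss with *every* quasi-convex upper bound. When the goals are labeled at random, the ratio of any such bound to the minimal coherent loss stochastically dominates a uniform random variable. The inequality is exact for every number of goals, contains the minimality theorem as a special case, and gives the best possible factor 1/2 in expectation. The factor tends to 1 when the shortfall is spread over many goals. For independent samples we determine the smallest limiting value of a quasi-convex bound, without moment assumptions. Under moment and growth conditions, any bound fixed in advance improves on the minimal coherent loss by only $O(\log n)$ of the $n$ goals, with high probability.

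**Keywords** Goal scoring · Coherent loss · Quasi-convexity · Chance constraint · CVaR · Classification

**Mathematics Subject Classification** 90C29 · 90C15 · 60E15

## 1 Introduction

Since the work of Simon [14], many decision models have judged an action by whether it meets prescribed targets. When the targets conflict, one natural objective is to miss as few as possible. Yang, Sim and Xu [16] call this *goal scoring*. A classifier misses a goal at each misclassified sample, and a solution of a sampled chance constraint misses one at each violated scenario.

The number of missed goals is hard to minimize, so it is usually replaced by an upper bound with convex level sets. The question is how tight such a bound can be. The answer in [16], which extends Yang and Xu [17], is an explicit function $\overline\rho$ called the *minimal coherent loss*. It lies below every quasi-convex upper bound that satisfies certain axioms. One of them, *order invariance*, says that the labels of the goals do not affect the loss.

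Tractability does not require order invariance. Multiplying each goal by its own positive factor preserves both the missed goals and the convexity of the level sets. Jiang and Chen [7] recently showed that factors fitted to an instance can make the resulting approximation exact. So the minimality theorem says nothing about a useful class of bounds, and its pointwise conclusion is false for them.

In this paper we remove all the axioms except quasi-convexity, and ask how often, and by how much, a bound $\rho$ can beat $\overline\rho$. Suppose that $\overline\rho(\mathbf u)=t/n>0$ for an outcome $\mathbf u$ with $n$ goals, and let $\pi$ be a uniformly random relabeling. Our main theorem states that

$$\mathbb P\big[\,n\rho(\pi\mathbf u)<k+1\,\big]\le \frac kt,\qquad k=0,1,\dots,t.$$

Equality can hold for all $k$ at once. For an order invariant $\rho$ the left side is 0 or 1, so the case $k=t-1$ gives back $\rho\ge\overline\rho$. In general, giving up order invariance gains at most a factor of two on average, and this constant is optimal.

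We then show that a gain by a constant factor is likely only when a few goals dominate the total shortfall. For independent samples the gain vanishes in the limit, and for regular distributions it is $O(\log n/n)$. This is much smaller than the usual sampling error of order $n^{-1/2}$.

Section 2 fixes the model and discusses earlier work. Section 3 states the results. Section 4 applies them to scaled approximations, sample-based optimization and risk measures. The four theorems are proved in Sect. 5, and Sect. 6 concludes.

**Notations** Vectors and arrays are in boldface, and inequalities between them are entrywise. The array of ones is $\mathbf e$. We write $[c]_+=\max\{c,0\}$ and $\mathbf 1[\cdot]$ for an indicator. The sorted entries of $\mathbf x\in\mathbb R^n$ are $x_{(1)}\le\dots\le x_{(n)}$, and $\mathbf x_S$ is the restriction of $\mathbf x$ to an index set $S$. Relative entropy is $D(Q\|P)$. For a non-measurable event, $\mathbb P$ means outer probability.

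## 2 Goal scoring

There are $n$ disjoint goals, each consisting of $d$ subtasks. An outcome is an array $\mathbf u\in\mathbb R^{n\times d}$, where $u_{ij}$ is the amount by which subtask $j$ of goal $i$ exceeds its target. Goal $i$ is missed if $\tilde u_i=\min_j u_{ij}$ is negative. The *goal miss* and the *minimal coherent loss* of [16] are

$$\varrho(\mathbf u)=\frac1n\sum_{i=1}^n\mathbf 1[\tilde u_i<0],\qquad \overline\rho(\mathbf u)=\frac1n\max\Big\{t:\sum_{i=1}^t\tilde u_{(i)}<0\Big\},$$

where $\max\emptyset=0$. The function $\overline\rho$ is quasi-convex. Summing over the $n\overline\rho(\mathbf u)$ smallest entries of $\tilde{\mathbf u}$ gives the second inequality in

$$\varrho(\mathbf u)\le\overline\rho(\mathbf u)\le\frac1n\sum_{i=1}^n[1-w\tilde u_i]_+\qquad\text{for all }w\ge0. \tag{1}$$

The minimality theorem [16, Theorems 2 and 3] states that $\rho\ge\overline\rho$ for every quasi-convex $\rho\ge\varrho$ with values in $[0,1]$ that has the following properties: it vanishes exactly when $\mathbf u\ge\mathbf 0$, it equals 1 when $\mathbf u<\mathbf 0$, it is non-increasing in $\tilde{\mathbf u}$, and it is order invariant.

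Related results also rely on symmetry. Conditional value at risk (CVaR) is the smallest law invariant convex risk measure above value at risk; see [5], and [1] for coherent measures on a finite uniform space. Nemirovski and Shapiro [12] showed that CVaR gives the best approximation of a chance constraint among those generated by a convex function of one variable. Mafusalov and Uryasev [10] proved the corresponding minimality of the buffered probability of exceedance (bPOE) among law invariant quasi-convex bounds. We know of no earlier comparison that covers all quasi-convex bounds.

**Example 1: binary classification.** Take $d=1$ and $u_i=y_if(\mathbf x_i)-\epsilon$, where $f$ is a prediction rule and $\epsilon>0$ is a required margin. If the samples $(\mathbf x_i,y_i)$ are i.i.d., their order is already uniformly random.

**Example 2: joint chance constraint.** Let $u_{ij}$ be the slack of constraint $j$ in scenario $i$. Then $\varrho(\mathbf u)$ is the fraction of scenarios in which some constraint fails.

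**Remark 1** The results of [16] are stated for arbitrary collections of goals, but the minimality proof treats the goals as interchangeable. Some such restriction is necessary. Indeed, multiply $\tilde u_i$ by the size of goal $i$ before applying $\overline\rho$. This respects simultaneous relabeling of subtasks and goals. Yet for goals $\{1\},\{2,3\}$ and $\mathbf u=(-3,2,2)$ it gives $1/2$, whereas $\overline\rho(\mathbf u)=1$. For arbitrary collections, our results with $d=1$ apply to every quasi-convex function of $\tilde{\mathbf u}\in\mathbb R^n$ that bounds the fraction of negative entries. This is the form of loss used in that proof.

## 3 Coherent loss without order invariance

### 3.1 Surrogates and the comparison theorem

**Definition 1** *(Surrogate)* A function $\rho:\mathbb R^{n\times d}\to[0,\infty]$ is a *surrogate* if it is quasi-convex and $\rho\ge\varrho$.

No symmetry, monotonicity, normalization or continuity is required. In particular, $\rho$ need not be a function of $\tilde{\mathbf u}$.

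**Definition 2** *(Relabeling)* A *relabeling* is a permutation of the $nd$ subtasks that maps goals to goals. It acts on an outcome by permuting the rows, and the entries within each row. We write $\pi$ for a uniformly random relabeling.

**Theorem 1** (Comparison Theorem) *Let $n,d\ge1$ and $1\le t\le n$.*

1. *For every surrogate $\rho$ and every $\mathbf u$ with $\overline\rho(\mathbf u)=t/n$,*

$$\mathbb P\big[\,n\rho(\pi\mathbf u)<k+1\,\big]\le\frac kt,\qquad k=0,\dots,t. \tag{2}$$

   *Consequently,*

$$\mathbb E\,\rho(\pi\mathbf u)\ge\frac12\,\overline\rho(\mathbf u)+\frac1{2n}. \tag{3}$$

2. *There are a surrogate $\rho$ and an outcome $\mathbf u$ with $\overline\rho(\mathbf u)=t/n$ for which (3) and all the inequalities (2) are equalities. This $\rho$ satisfies every axiom of a coherent loss function in [16] except order invariance.*

Symmetrizing $\rho$ does not reduce this theorem to the order invariant case. The maximum of $\rho$ over all relabelings is a surrogate, but it controls only one relabeling. The average over relabelings need not be quasi-convex, and part 2 shows that it can lie well below $\overline\rho$.

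The proof instead places the $t$ smallest entries of $\tilde{\mathbf u}$ around a circle *in sorted order*. We show that any $r$ rotations of this vector have a convex combination with at least $r$ negative entries. Its coefficients are a stationary distribution of a Markov chain. Averaging over circles, as in Katona's cycle method [9], then gives (2).

### 3.2 Outcomes with a dispersed shortfall

The extremal outcome in Theorem 1 misses only one goal. For an outcome that misses at least one goal, define the *effective number of missed goals* by

$$\nu(\mathbf u)=\frac{\sum_i[-\tilde u_i]_+}{\max_i[-\tilde u_i]_+}.$$

**Theorem 2** *For every surrogate $\rho$, every $\mathbf u\not\ge\mathbf 0$ and every $\epsilon\in[0,1]$,*

$$\mathbb P\big[\rho(\pi\mathbf u)\le(1-\epsilon)\overline\rho(\mathbf u)\big]\le\exp\Big(-\frac29\,\epsilon^2\nu(\mathbf u)\Big).$$

*Consequently, $\mathbb E\,\rho(\pi\mathbf u)\ge\big(1-2/\sqrt{\nu(\mathbf u)}\big)\,\overline\rho(\mathbf u)$.*

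### 3.3 Independent samples

Now let the rows of $\mathbf U\in\mathbb R^{n\times d}$ be independent copies of a random vector $\boldsymbol\xi\in\mathbb R^d$. A surrogate may depend on $n$ and on the law of $\boldsymbol\xi$, but it is fixed before the sample is drawn. Define

$$\beta=\inf_{\mathbf w\in\mathbb R^d_+}\ \mathbb E\max_j\,[1-w_j\xi_j]_+. \tag{4}$$

This is the risk level certified by the CVaR approximation with one scaling factor per constraint, a device due to Chen et al. [3].

**Theorem 3** *Suppose that $\mathbb P[\xi_j<0]>0$ for every $j$, and let $b<\beta$. There are $c,\eta>0$, depending only on $b$ and the law of $\boldsymbol\xi$, such that for every $n$ and every surrogate $\rho$,*

$$\mathbb P\big[\rho(\mathbf v)\le b\ \text{ for some }\mathbf v\le\mathbf U+\eta\mathbf e\big]\le e^{-cn}.$$

The threshold $\beta$ is exact. For each $\mathbf w\ge\mathbf 0$, the function $\frac1n\sum_i\max_j[1-w_ju_{ij}]_+$ is a surrogate, and its value at $\mathbf U$ converges to the expectation in (4).

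Suppose also that the entries of $\boldsymbol\xi$ are exchangeable, which is no restriction when $d=1$. By convexity and symmetry, equal weights suffice in (4). Then (1), the strong law of large numbers and the Borel–Cantelli lemma show that every sequence of surrogates $\rho_n$ satisfies

$$\liminf_{n\to\infty}\rho_n(\mathbf U)\ge\beta=\lim_{n\to\infty}\overline\rho(\mathbf U)\qquad\text{almost surely}.$$

The next theorem makes a much finer comparison, on the same sample.

**Theorem 4** *Let the entries of $\boldsymbol\xi$ be exchangeable. Put $X=\min_j\xi_j$ and $\varphi(\gamma)=\mathbb E[1-X/\gamma]_+$. Assume that $\mathbb Ee^{a|X|}<\infty$ for some $a>0$, and that for some $\gamma^*,c_0>0$,*

$$\varphi(\gamma)\ge\varphi(\gamma^*)+c_0(\gamma-\gamma^*)^2\quad\text{for all }\gamma\text{ near }\gamma^*. \tag{5}$$

*There is a constant $K$, depending only on the law of $X$, such that for every $n$, every surrogate $\rho$ and every $z>0$,*

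$$\mathbb P\Big[\rho(\mathbf U)\le\overline\rho(\mathbf U)-\frac zn\Big]\le n\,e^{-z/K}.$$

Condition (5) holds if $X$ has a finite positive mean and a continuous, everywhere positive density $f$. In that case $w\mapsto\mathbb E[1-wX]_+$ has a minimizer in $(0,\infty)$, and its second derivative is $w^{-3}f(1/w)>0$. The condition also holds, with $\gamma^*=1$, if $X\in\{-1,1\}$ and $0<\mathbb P[X=-1]<1/2$.

**Remark 2** Condition (5) cannot be omitted. Let $d=1$, let $n$ be even, and let the $U_i$ be independent fair signs. Consider the surrogate given by

$$n\rho(\mathbf u)=\frac n2+\sum_{i\le n/2}[1-u_i]_+.$$

Let $N_1,N_2$ count the negative entries in the two halves of $\mathbf U$. Then $n\rho(\mathbf U)=n/2+2N_1$, and $n\overline\rho(\mathbf U)=\min\{n,2N_1+2N_2-1\}$ when $N_1+N_2\ge1$. For large $n$, the event $\{N_1\le n/4-\sqrt n,\ N_2\ge n/4+\sqrt n\}$ has probability bounded away from zero. On this event $n\overline\rho-n\rho\ge2\sqrt n-1$ and $\nu(\mathbf U)\ge n/4$. The example therefore also shows that the deviation scale $\nu^{-1/2}$ in the tail bound of Theorem 2 is optimal.

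## 4 Practical applications

### 4.1 Example: scenario-wise scaling

For $\boldsymbol\alpha>\mathbf 0$, define the surrogate

$$\rho_{\boldsymbol\alpha}(\mathbf u)=\overline\rho\big((\alpha_iu_{ij})_{i,j}\big). \tag{6}$$

This is the goal scoring form of the scaled CVaR approximation in [7]. The extremal surrogate of Theorem 1 has this form. Thus scaling already achieves the largest gain that (2) allows to any quasi-convex bound.

In the setting of Theorem 4, suppose that $L$ surrogates are fixed in advance and the smallest is selected after the sample is seen. By a union bound, with probability at least $1-\delta$ it improves on $\overline\rho$ by at most $K\log(nL/\delta)/n$. A constant improvement with constant probability needs exponentially many candidates. This is consistent with the exactness result of [7], which fits one factor to each scenario.

### 4.2 Example: optimization over a sample

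A surrogate is normally optimized over decisions, so a bound that is uniform in the decision is useful. Let $\Theta$ and $\Omega$ be compact metric spaces, and let $\mathbf g:\Theta\times\Omega\to\mathbb R^d$ be continuous. For i.i.d. samples $\omega_i\in\Omega$, let $\mathbf U(\theta)$ have rows $\mathbf g(\theta,\omega_i)$. Let $\beta(\theta)$ be given by (4) with $\boldsymbol\xi=\mathbf g(\theta,\omega_1)$.

**Corollary 1** *Suppose that $\mathbb P[g_j(\theta,\omega_1)<0]>0$ and $\beta(\theta)>b$ for all $\theta\in\Theta$ and all $j$. There are $L,c>0$ such that for every $n$ and every surrogate $\rho$,*

$$\mathbb P\big[\rho(\mathbf U(\theta))\le b\text{ for some }\theta\in\Theta\big]\le Le^{-cn}.$$

*Proof* Theorem 3 provides $c_\theta,\eta_\theta>0$ for each $\theta$. By uniform continuity, $\mathbf g(\theta',\cdot)\le\mathbf g(\theta,\cdot)+\eta_\theta\mathbf e$ for all $\theta'$ in a neighborhood of $\theta$. Cover $\Theta$ by finitely many such neighborhoods and take a union bound. □

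For classification in this setting, no sequence of surrogates has a smaller limiting optimal value than $\overline\rho$. For a joint chance constraint, any approximation $\rho_n(\mathbf U(\theta))\le b$ eventually rejects every decision in such a set $\Theta$, almost surely.

### 4.3 Connection with CVaR

Let $d=1$, and regard $\mathbf u$ as a payoff in $n$ equally likely scenarios. Its value at risk with $k$ permitted exceptions is $-u_{(k+1)}$. Its CVaR with tail probability $t/n$ is $\mathrm{CVaR}_{t/n}(\mathbf u)=-\frac1t\sum_{i\le t}u_{(i)}$.

**Corollary 2** *Let $0\le k<t\le n$. Let $R:\mathbb R^n\to\mathbb R$ be quasi-convex, with $R(\mathbf x)\ge-x_{(k+1)}$ for all $\mathbf x$. Then for every $\mathbf u$,*

$$\mathbb P\big[R(\pi\mathbf u)<\mathrm{CVaR}_{t/n}(\mathbf u)\big]\le k/t.$$

*Proof* Assume the event is non-empty, and let $r$ be the largest of the finitely many values that $R(\pi\mathbf u)$ takes on it. Each point of the convex set $C=\{\mathbf x+r\mathbf e:R(\mathbf x)\le r\}$ has at most $k$ negative entries. Hence the function equal to $k/n$ on $C$ and to 1 elsewhere is a surrogate. The event implies $\pi(\mathbf u+r\mathbf e)\in C$. Since $r<\mathrm{CVaR}_{t/n}(\mathbf u)$, we have $n\overline\rho(\mathbf u+r\mathbf e)\ge t$. Now apply (2). □

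For law invariant $R$ and $t=k+1$, this is the classical minimality of CVaR on a finite uniform space.

## 5 Proofs of technical results

Call a closed convex set in $\mathbb R^m$ *$k$-safe* if each of its points has at most $k$ negative entries. Permuting or positively scaling the coordinates preserves this property.

Let $\rho$ be a surrogate, and let $S$ be a set of subtasks containing at most one from each goal. Define

$$C_k(S)=\operatorname{cl}\big\{\mathbf x\in\mathbb R^S:\ \mathbf x\ge\mathbf v_S\text{ for some }\mathbf v\text{ with }n\rho(\mathbf v)<k+1\big\}. \tag{7}$$

This set is $k$-safe. It is convex because $\rho$ is quasi-convex. If $n\rho(\mathbf v)<k+1$, then $\mathbf v$ misses at most $k$ goals, so $\mathbf v_S$ has at most $k$ negative entries. This property survives increasing the entries and taking limits.

### 5.1 Proof of Theorem 1

**Step 1: rotations of a sorted vector.**

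**Lemma 1** *Let $a_0\le\dots\le a_{t-1}$. With indices taken modulo $t$, define $\mathbf x^s\in\mathbb R^t$ by $x^s_i=a_{i-s}$. For every non-empty $A\subseteq\{0,\dots,t-1\}$, there is a convex combination $\mathbf y$ of $\{\mathbf x^s:s\in A\}$ such that*

$$y_i=\min_l y_l\le\frac1t\sum_la_l\qquad\text{for all }i\in A.$$

*Proof* Since the $a_l$ are sorted,

$$x^s_i-x^s_{i-1}\ge0\qquad\text{whenever }i\not\equiv s\pmod t. \tag{8}$$

Write $A=\{s_1<\dots<s_r\}$ and put $s_0=s_r-t$. Define an $r\times r$ matrix $B$ by

$$B_{pq}=x^{s_q}_{s_p}-x^{s_q}_{s_{p-1}}=\sum_{s_{p-1}<i\le s_p}\big(x^{s_q}_i-x^{s_q}_{i-1}\big).$$

If $p\ne q$, no index in this sum is congruent to $s_q$, so $B_{pq}\ge0$ by (8). Each column of $B$ sums to zero by telescoping. Thus $I+\epsilon B$ is column stochastic for small $\epsilon>0$. It has a stationary probability vector $\boldsymbol\lambda$, which satisfies $B\boldsymbol\lambda=\mathbf 0$.

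Let $\mathbf y=\sum_q\lambda_q\mathbf x^{s_q}$. The equation $B\boldsymbol\lambda=\mathbf 0$ says that $\mathbf y$ is constant on $A$. By (8), $y_i\ge y_{i-1}$ for every $i\notin A$. So each entry of $\mathbf y$ is at least the entry at the nearest preceding element of $A$ on the circle. The common value on $A$ is therefore the minimum of $\mathbf y$. It is at most the mean of $\mathbf y$, which equals the mean of the $a_l$. □

**Step 2: averaging over circles.** Suppose that $\sum_la_l<0$ and that $C\subseteq\mathbb R^t$ is $k$-safe. Let $\sigma$ be a permutation of the coordinates, and put $A=\{s:\sigma\mathbf x^s\in C\}$. If $A$ is non-empty, Lemma 1 gives a point of $C$ with at least $|A|$ negative entries. Hence

$$\sum_{s=0}^{t-1}\mathbf 1[\sigma\mathbf x^s\in C]\le k.$$

For uniformly random $\sigma$, each $\sigma\mathbf x^s$ is a uniformly random permutation of $\mathbf a$. Taking expectations gives

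$$\mathbb P[\sigma\mathbf a\in C]\le k/t. \tag{9}$$

**Step 3: proof of part 1.** In each goal choose one subtask that attains $\tilde u_i$, and sort the chosen subtasks by value, breaking ties in a fixed way. For $m\le n$, let $S_m$ be the image under $\pi$ of the first $m$ of them. It contains at most one subtask from each goal, so every permutation of $S_m$ extends to a relabeling. Therefore

$$\text{given }S_m,\quad(\pi\mathbf u)_{S_m}\text{ is a uniformly random permutation of }(\tilde u_{(1)},\dots,\tilde u_{(m)}). \tag{10}$$

Take $m=t$, so that these entries have a negative sum. The event in (2) implies $(\pi\mathbf u)_{S_t}\in C_k(S_t)$. Conditioning on $S_t$ and applying (9) proves (2). Then (3) follows from

$$\mathbb E\,n\rho(\pi\mathbf u)\ge\sum_{k=0}^{t-1}\mathbb P[n\rho(\pi\mathbf u)\ge k+1]\ge\sum_{k=0}^{t-1}\Big(1-\frac kt\Big)=\frac{t+1}2.$$

**Step 4: proof of part 2.** Let $\mathbf u$ have constant rows. Row 1 has value $-t$, rows $2,\dots,t$ have value 1, and the remaining rows have value $(t+1)^n$. Then $\overline\rho(\mathbf u)=t/n$. Take $\rho=\rho_{\boldsymbol\alpha}$ from (6), with $\alpha_i=(t+1)^i$. Positive scaling of the goals preserves $\varrho$ and every axiom of $\overline\rho$ other than order invariance.

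Suppose that $\pi$ sends row 1 to position $p$. Let $r$ be the rank of $p$, from the smallest, among the positions of rows $1,\dots,t$. Then $r$ is uniform on $\{1,\dots,t\}$. After scaling, one row has value $-t\alpha_p$, exactly $r-1$ rows have values in $(0,\alpha_p)$, and all others have values at least $(t+1)\alpha_p$. So the $r$ smallest values have a negative sum, and every longer partial sum is positive. Thus $n\rho(\pi\mathbf u)=r$, which gives equality in (2) and (3). □

### 5.2 Proof of Theorem 2

The following lemma is also used for Theorem 3. It needs no assumption on the dependence between coordinates.

**Lemma 2** *Let $C\subseteq\mathbb R^m$ be $k$-safe with $k\le m$. Let $\mathbf X$ be a bounded random vector with $\mathbf X\ge-M\mathbf e$, where $M>0$. There is a deterministic set $I$ of $m-k$ indices such that*

$$\mathbb P[\mathbf X\in C]\le\mathbb E\prod_{i\in I}(1+X_i/M).$$

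*Proof* We may assume $\mathbb P[\mathbf X\in C]>0$. Put

$$W_I=\mathbf 1[\mathbf X\in C]\prod_{i\in I}(1+X_i/M)\ge0.$$

Starting from $I=\emptyset$, we enlarge $I$ while keeping $\mathbb EW_I\ge\mathbb P[\mathbf X\in C]$. Suppose $|I|<m-k$. The point $\mathbb E[W_I\mathbf X]/\mathbb EW_I$ is the mean of a probability measure on $C$, so it lies in $C$. It has at least $m-k$ non-negative entries, and one of them has an index $i\notin I$. For this index,

$$\mathbb EW_{I\cup\{i\}}=\mathbb EW_I+\mathbb E[W_IX_i]/M\ge\mathbb EW_I.$$

When $|I|$ reaches $m-k$, drop the indicator from $W_I$. □

Let $t=n\overline\rho(\mathbf u)$ and $\ell=n\varrho(\mathbf u)$. Put $T=\sum_i[-\tilde u_i]_+$ and $M=\max_i[-\tilde u_i]_+$, so that $\nu=T/M\le\ell\le t$. By taking $k=\lfloor(1-\epsilon)t\rfloor$, it suffices to prove

$$\mathbb P[n\rho(\pi\mathbf u)<k+1]\le\exp\Big(-\frac{2\nu(t-k)^2}{9t^2}\Big),\qquad k=0,\dots,t. \tag{11}$$

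The case $k=t$ is trivial, and the probability is zero if $k<\ell$. For $k=t-1$, Theorem 1 gives the bound $1-1/t\le e^{-\nu/t^2}$.

Now let $\ell\le k\le t-2$ and $m=\lfloor(k+t)/2\rfloor$. The partial sums $\Sigma_r=\sum_{i\le r}\tilde u_{(i)}$ are convex in $r$, with $\Sigma_\ell=-T$ and $\Sigma_t<0$. Hence

$$\Sigma_m\le-T\,\frac{t-m}{t-\ell}\le-T\,\frac{t-m}t.$$

Condition on $S_m$, and apply Lemma 2 to $\mathbf X=(\pi\mathbf u)_{S_m}$ and $C=C_k(S_m)$. By (10), the resulting expectation is the average of all products of $m-k$ of the $m$ non-negative numbers $1+\tilde u_{(i)}/M$. By Maclaurin's inequality [6], this average is at most the $(m-k)$-th power of their arithmetic mean. So the probability in (11) is at most

$$\Big(1+\frac{\Sigma_m}{mM}\Big)^{m-k}\le\exp\Big(-\frac{\nu(t-m)(m-k)}{t^2}\Big).$$

Since $t-k\ge2$, we have $(t-m)(m-k)=\lfloor(t-k)^2/4\rfloor\ge\frac29(t-k)^2$. This proves (11). Finally,

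$$\mathbb E\Big[1-\frac{\rho(\pi\mathbf u)}{\overline\rho(\mathbf u)}\Big]_+\le\int_0^\infty e^{-2\nu\epsilon^2/9}\,d\epsilon<\frac2{\sqrt\nu}. \qquad\square$$

### 5.3 Proof of Theorem 3

We may assume $b\ge0$.

**Step 1: selecting subtasks with negative mean.** A *rule* is a measurable map $\boldsymbol\zeta:\mathbb R^d\to\mathbb R^d_+$ that satisfies $\sum_j\zeta_j\le1$ and vanishes outside a bounded set. Put

$$p(\boldsymbol\zeta)=\sum_j\mathbb E\,\zeta_j(\boldsymbol\xi),\qquad m_j(\boldsymbol\zeta)=\mathbb E[\zeta_j(\boldsymbol\xi)\xi_j].$$

We claim that some rule has $p>b$ and $m_j<0$ for all $j$.

Otherwise the convex set of attainable pairs $(p,\mathbf m)$ is disjoint from the open convex set $\{p>b,\ \mathbf m<\mathbf 0\}$. Separation gives a non-zero $(w_0,\mathbf w)\ge\mathbf 0$ such that

$$w_0\,p(\boldsymbol\zeta)-\mathbf w^\top\mathbf m(\boldsymbol\zeta)\le w_0b\qquad\text{for every rule}. \tag{12}$$

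For large $R$, the rule $\zeta_j=\frac1d\mathbf 1[\xi_j<0,\ \|\boldsymbol\xi\|\le R]$ has $\mathbf m<\mathbf 0$. This excludes $w_0=0$, so we can take $w_0=1$.

Next consider the rule that puts unit mass on the first index maximizing $1-w_j\xi_j$ when this maximum is positive and $\|\boldsymbol\xi\|\le R$, and is zero otherwise. Substitute it in (12) and let $R\to\infty$. Monotone convergence gives $\mathbb E\max_j[1-w_j\xi_j]_+\le b$, which contradicts $b<\beta$.

**Step 2: conditioning on the selection.** Fix a rule as in the claim. Independently for each row, draw $J_i\in\{0,\dots,d\}$ with $\mathbb P[J_i=j\mid\mathbf U_i]=\zeta_j(\mathbf U_i)$ for $j\ge1$. Let $S=\{(i,J_i):J_i\ne0\}$. Its size $N$ is binomial with parameters $n$ and $p>b$.

Choose $\eta>0$ such that $m_j/\mathbb E\zeta_j(\boldsymbol\xi)\le-2\eta$ for all $j$. Given $J_1,\dots,J_n$, the entries of $\mathbf X=\mathbf U_S+\eta\mathbf e$ are independent and have means at most $-\eta$. They are bounded in absolute value by a constant $M>\eta$ that depends only on the rule and $\eta$.

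Let $k=\lfloor nb\rfloor$. By (7), the event in the theorem implies $\mathbf X\in C_k(S)$. For $0<s\le\eta/M$, Lemma 2 and independence bound its conditional probability by

$$(1-\eta/M)^{[N-k]_+}\le e^{-s(N-nb)}.$$

The right side has expectation $\big(e^{sb}(1-p+pe^{-s})\big)^n$. The base equals 1 at $s=0$ and has derivative $b-p<0$ there. Choosing $s$ small completes the proof. □

### 5.4 Proof of Theorem 4

The proof couples the coordinates one at a time, as in the transportation method of Marton [11] and Talagrand [15]. At each coordinate it pools a lower tail so that the conditional mean is negative, an idea familiar from Bayesian persuasion [4,8]. The additional point is to choose the size of each tail from the earlier pooling decisions alone. Later decisions then leave the earlier conditional means unchanged.

After rescaling we may assume $\gamma^*=1$. Let $P$ be the law of $X$. Put $h(x)=[1-x]_+$ and $H(\mathbf x)=\sum_ih(x_i)$, and in this proof write $\beta=\varphi(1)=\mathbb E_Ph$.

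For a law $Q$ on $\mathbb R$ with finite mean and quantile function $q_Q$, define

$$G_Q(\gamma)=\mathbb E_Q[\gamma-X]_+,\qquad\Lambda_Q(p)=\int_0^pq_Q(s)\,ds.$$

The variational formula for CVaR [13] reads

$$\Lambda_Q(p)=\sup_{\gamma\in\mathbb R}\{p\gamma-G_Q(\gamma)\},\qquad0<p<1. \tag{13}$$

We use three standard facts about relative entropy [2]. They are the chain rule, Pinsker's inequality $\sup_A|Q(A)-P(A)|\le\sqrt{D(Q\|P)/2}$, and the variational inequality

$$\mathbb E_Qf\le D(Q\|P)+\log\mathbb E_Pe^f. \tag{14}$$

All constants below depend only on $P$.

**Step 1: estimates for one coordinate.**

**Lemma 3** *We have $0<\beta<1$. There is a constant $K_1$ such that, for every $Q$ with $D=D(Q\|P)<\infty$ and every $p\in(0,1)$,*

$$\mathbb E_Q|X|\le K_1(1+D),\qquad|\mathbb E_Qh-\beta|\le K_1(\sqrt D+D), \tag{15}$$

$$\Lambda_Q(p)\le p-\mathbb E_Qh+K_1\big((p-\beta)^2+D\big). \tag{16}$$

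*Proof* The first bound in (15) follows from (14) with $f(x)=a|x|$. The exponential moment also gives $s_0,L>0$ with $\log\mathbb E_Pe^{s(h-\beta)}\le Ls^2$ for $|s|\le s_0$. By (14), $|\mathbb E_Qh-\beta|\le D/s+Ls$ for $0<s\le s_0$. Taking $s=\min\{s_0,\sqrt D\}$ gives the second bound, the case $D=0$ being trivial.

Since $G_P(\gamma)=\gamma\varphi(\gamma)$ for $\gamma>0$, condition (5) gives $c,\delta>0$ such that

$$G_P(\gamma)-G_P(1)\ge\beta(\gamma-1)+c(\gamma-1)^2\qquad\text{for }|\gamma-1|\le\delta.$$

The function $G_P$ is non-decreasing and 1-Lipschitz. Taking $\gamma=1\pm\delta$ therefore shows that $0<\beta<1$.

Let $\psi(\gamma)=p\gamma-G_Q(\gamma)$ and $r=|p-\beta|+\sqrt D$. The function $\psi$ is concave, and $\psi(1)=p-\mathbb E_Qh$. The right derivatives of $G_Q$ and $G_P$ are the two distribution functions, which differ by at most $\sqrt D$ by Pinsker's inequality. Hence

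$$\psi(\gamma)-\psi(1)\le r|\gamma-1|-c(\gamma-1)^2\qquad\text{for }|\gamma-1|\le\delta.$$

If $r\le c\delta$, then $\psi(1\pm\delta)\le\psi(1)$, and concavity gives $\psi\le\psi(1)$ outside this interval. By (13), $\Lambda_Q(p)-\psi(1)\le r^2/(4c)$.

If $r>c\delta$, use instead $\Lambda_Q(p)-\psi(1)\le1+2\mathbb E_Q|X|$. By (15) this is at most a constant times $1+D$, and $1+D\le\big((c\delta)^{-2}+1\big)r^2$.

In both cases (16) follows from $r^2\le2(p-\beta)^2+2D$, after enlarging $K_1$. □

**Step 2: one tail probability for a random law.**

**Lemma 4** *There is a constant $K$ with the following property. Let $Q$ be a random law on $\mathbb R$, and let $\mathbb E\,D(Q\|P)<\Delta<\infty$. Put $\bar h=\mathbb E[\mathbb E_Qh]$. Then there is a number $p\in[0,1)$ with $p\ge\bar h-K\Delta$ such that either $p=0$ or $\mathbb E\Lambda_Q(p)<0$.*

*Proof* By (15) and Jensen's inequality, $|\bar h-\beta|\le K_1(\sqrt\Delta+\Delta)$. Put $K_2=K_1(8K_1^2+2)+1$. Choose $\Delta_0\in(0,1]$ so that

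$$2K_2^2\Delta_0\le1,\qquad2K_1\sqrt{\Delta_0}+K_2\Delta_0<\min\{\beta,1-\beta\}.$$

If $\Delta\le\Delta_0$, take $p=\bar h-K_2\Delta$. Then $|p-\beta|\le2K_1\sqrt\Delta+K_2\Delta$. So $p\in(0,1)$ and $(p-\beta)^2\le(8K_1^2+1)\Delta$. Averaging (16) gives

$$\mathbb E\Lambda_Q(p)\le-K_2\Delta+K_1(8K_1^2+2)\Delta=-\Delta<0.$$

If $\Delta>\Delta_0$, take $p=0$. In this case $\bar h\le K_3\Delta$, where $K_3=\Delta_0^{-1}+K_1(\Delta_0^{-1/2}+1)$. The lemma holds with $K=\max\{K_2,K_3\}$. □

**Step 3: an entropy inequality for safe sets.**

**Lemma 5** *If $C\subseteq\mathbb R^n$ is $k$-safe and $\mu$ is a probability measure on $C$ with $D(\mu\|P^n)<\infty$, then*

$$\mathbb E_\mu H\le k+K\,D(\mu\|P^n).$$

*Proof* Let $V_1,\dots,V_n$ be independent and uniform on $(0,1)$. Recursively, let $Q_i$ be the conditional law under $\mu$ of coordinate $i$, given that the earlier coordinates equal $X_1,\dots,X_{i-1}$, and put $X_i=q_{Q_i}(V_i)$. Then $\mathbf X$ has law $\mu$, and $Q_i$ is a function of $V_{<i}$. The chain rule gives

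$$\sum_{i=1}^n\mathbb E\,D(Q_i\|P)=D(\mu\|P^n). \tag{17}$$

In particular, each $X_i$ is integrable by (15).

Fix $\epsilon>0$. We define binary variables $Z_1,\dots,Z_n$ recursively. For each value of $Z_{<i}$ that has positive probability, apply Lemma 4 to $Q_i$ conditioned on that value, with

$$\Delta_i=\mathbb E[D(Q_i\|P)\mid Z_{<i}]+\epsilon.$$

This gives a number $p_i$ that depends only on $Z_{<i}$. Set $Z_i=\mathbf 1[V_i<p_i]$.

Let $\mathbf Y=\mathbb E[\mathbf X\mid Z_1,\dots,Z_n]$. Since $C$ is closed and convex, $\mathbf Y\in C$ almost surely.

The variables $Z_{>i}$ are functions of $Z_{\le i}$ and $V_{>i}$, and $V_{>i}$ is independent of $(X_i,Z_{\le i})$. Therefore $Y_i=\mathbb E[X_i\mid Z_{\le i}]$. Also, $V_i$ is independent of $(Q_i,Z_{<i})$. On the event $\{Z_i=1\}$ we thus have $p_i>0$ and

$$Y_i=\frac1{p_i}\,\mathbb E\big[q_{Q_i}(V_i)\mathbf 1[V_i<p_i]\ \big|\ Z_{<i}\big]=\frac1{p_i}\,\mathbb E[\Lambda_{Q_i}(p_i)\mid Z_{<i}]<0.$$

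As $C$ is $k$-safe, $\sum_iZ_i\le k$ almost surely. Taking expectations and using Lemma 4 and (17),

$$k\ge\sum_i\mathbb Ep_i\ge\sum_i\big(\mathbb Eh(X_i)-K\,\mathbb E\Delta_i\big)=\mathbb E_\mu H-K\,D(\mu\|P^n)-Kn\epsilon.$$

Now let $\epsilon\downarrow0$. □

**Step 4: the tail bound.** Let $C$ be $k$-safe, and put $A=C\cap\{H\ge k+z\}$. If $P^n(A)>0$, apply Lemma 5 to $\mu=P^n(\cdot\mid A)$, whose relative entropy is $-\log P^n(A)$. This gives

$$P^n\big(C\cap\{H\ge k+z\}\big)\le e^{-z/K}. \tag{18}$$

Independently in each row of $\mathbf U$, choose $J_i$ uniformly among the indices that attain the minimum. By exchangeability, $J_i$ is uniform on $\{1,\dots,d\}$ and independent of $\tilde U_i$. So, given $S=\{(i,J_i):i\le n\}$, the vector $\mathbf U_S=\tilde{\mathbf U}$ has law $P^n$.

Suppose that $n\rho(\mathbf U)\le n\overline\rho(\mathbf U)-z$, and let $k=\lfloor n\rho(\mathbf U)\rfloor$. Then $0\le k\le n-1$ and $\tilde{\mathbf U}\in C_k(S)$. By (1), $H(\tilde{\mathbf U})\ge n\overline\rho(\mathbf U)\ge k+z$. Conditioning on $S$ and summing (18) over the $n$ possible values of $k$ proves the theorem. □

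## 6 Conclusion

The minimality of the coherent loss is the order invariant case of an exact inequality that holds for every quasi-convex upper bound of the goal miss. A bound that treats the goals unequally can gain a factor approaching two on average over labelings, and no more. The gain disappears when the shortfall is dispersed, and on regular independent samples it amounts to $O(\log n)$ goals. Theorem 1 and the threshold in Theorem 3 are sharp. We have not determined the best constant in Theorem 2, or whether the factor $n$ in Theorem 4, and with it the logarithm, can be removed.
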